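# A One-Half Law for Unbiased Linear Regression When the Covariates Have Known Linear Conditional Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed for unbiased linear regression when the covariates follow a known decomposable graph with a given perfect numbering. Each covariate has a conditional mean that is linear in its earlier neighbours. The joint density is bounded by a multiple of a Gaussian density and is otherwise unknown. Let $h$ be the number of vertices on the longest increasing path. If the coefficients of the conditional means are known and $h\ge3$, an unbiased estimator exists if and only if $n\ge(h+3)/2$, and one with finite variance exists if $n\ge h/2+3$. If these coefficients are unknown, the smallest sample size is $h$ or $h+1$. The lower bounds apply to all estimators and persist for designs arbitrarily close to Gaussian. In particular, the distribution-free conditions of Aldahmani and Dai (2015) do not permit unbiased estimation whenever $n$ exceeds the largest clique size.

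**Keywords:** graphical model, unbiased estimation, random design, martingale differences, lower bound

## 1. Introduction

Let $\mathbf x$ be an $n\times v$ matrix with independent and identically distributed rows, and let

$$\boldsymbol y=\mathbf x\beta+\epsilon. \tag{1}$$

The errors are independent of $\mathbf x$ and i.i.d., with mean zero and finite variance. When $n<v$, no estimator is unbiased conditionally on $\mathbf x$, but unconditional unbiasedness may still be possible. If $X$ denotes a row and $\Sigma=E(X'X)$ is known and invertible, then $n^{-1}\Sigma^{-1}\mathbf x'\boldsymbol y$ is unbiased even for $n=1$.

Aldahmani and Dai (2015) replace knowledge of $\Sigma$ by a decomposable graph. Their graphical least squares estimator (GLSE) adds the fits on the cliques and subtracts those on the separators. Their Proposition 1 states that it is unbiased once $n$ exceeds the largest clique size. Normality is not required: they assume only conditional independence and linear regressions along a perfect ordering. Theirs is the closest earlier work.

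Wiesel et al. (2010) obtain unbiased estimates of the concentration matrix in decomposable Gaussian models. Dereziński et al. (2022) remove the bias of least squares by changing the sampling design, using at least $v$ observations. Guo and Perković (2022) study recursive least squares in linear structural models asymptotically. Unbiased estimation in large families goes back to Halmos (1946). Hoeffding (1977) and Lei and Wooldridge (2023) describe the unbiased estimators of zero under moment restrictions. None of these works determines the sample size needed in the distribution-free graphical setting.

We show that this sample size is governed by the height of the numbered graph. A Markov chain of $v\ge3$ covariates with linear conditional means illustrates the results. Its cliques have size two, and three observations suffice if it is Gaussian. Without normality, no estimator is unbiased for any $n<v$. If the autoregressive coefficients are known, so that only the innovation variances are missing from $\Sigma$, exactly $\lceil(v+3)/2\rceil$ observations are needed. This number is attained by a new estimator in which most observations remove two nuisance coefficients each.

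Section 2.1 fixes notation. Section 2.2 states the theorems and constructs the estimators, and Section 2.3 proves the lower bounds. Section 3 applies the results to particular graphs, and Section 4 lists open questions.

## 2. Method

### 2.1 Notations

#### 2.1.1 Graphs

Let $G$ be a decomposable graph on $\{1,\dots,v\}$ with a *perfect numbering*. This means that the set $\mathrm{pa}(j)$ of neighbours of $j$ with smaller numbers, its *parents*, is complete for every $j$ (Lauritzen, 1996). A set is *ancestral* if it contains the parents of its members. Let $A_j$ be the smallest ancestral set containing $j$. The *height* is $h=\max_j|A_j|$.

If $l$ is the largest parent of $j$, then $\mathrm{pa}(j)\subseteq\{l\}\cup\mathrm{pa}(l)$, so $A_j=\{j\}\cup A_l$. Hence, when $A_j$ is listed in increasing order, each member is a parent of the next. Thus $h$ is the number of vertices on the longest increasing path.

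#### 2.1.2 Matrices and Vectors

A prime denotes transposition without complex conjugation. Given coefficients $r=(r_{jl})$ and a point $u\in\mathbb R^v$, put

$$s_j(u)=\sum_{l\in\mathrm{pa}(j)}r_{jl}u_l,\qquad w_j=e_j-\sum_{l\in\mathrm{pa}(j)}r_{jl}e_l,$$

where $e_1,\dots,e_v$ are the unit vectors. Write $s_{ij}$ for $s_j$ evaluated at row $i$. The *innovations* are $\xi_{ij}=x_{ij}-s_{ij}$, with columns $\boldsymbol\xi_j=\mathbf xw_j$. The $w_j$ form a basis, so there are unique $\theta_j$ with

$$\beta=\sum_j\theta_jw_j,\qquad \boldsymbol y=\sum_j\theta_j\boldsymbol\xi_j+\epsilon. \tag{2}$$

The standard normal density, in any dimension, is $\phi$. The letter $C$ denotes a finite constant that may change from line to line.

### 2.2 The Idea of Unbiased Estimation via Innovations

The law of a row is called the *design*.

**Condition 1** *The design has density $\prod_jp_j(u_j\mid u_{\mathrm{pa}(j)})$, where*

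*(a) the conditional density $p_j(\cdot\mid u_{\mathrm{pa}(j)})$ has mean $s_j(u)$;*

*(b) the joint density is at most $C\exp(-c|u|^2)$ for some $C,c>0$ depending on the design.*

Let $\mathcal P_r$ be the class of these designs for a given $r$, and let $\mathcal P=\bigcup_r\mathcal P_r$. An estimator is *unbiased over a class* if it is integrable with mean $\beta$ for every design in the class, every $\beta$ and every error law allowed in (1).

For the lower bounds we may shrink these classes. Fix any $\alpha\in(0,1)$.

**Condition 2** *For every $j$ and $u$, $\;|p_j(u_j\mid u_{\mathrm{pa}(j)})/\phi(u_j-s_j(u))-1|\le\alpha$.*

**Theorem 1** *Let $h\ge3$ and let $r$ be known. An estimator that is unbiased over $\mathcal P_r$ exists if and only if*

$$n\ge\frac{h+3}{2}.$$

*If $n\ge h/2+3$, there is one with finite variance under every design in $\mathcal P_r$.*

**Theorem 2** *An estimator that is unbiased over $\mathcal P$ exists if $n\ge h+1$. None exists if $n<h$.*

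Both non-existence statements will be proved with the designs restricted by Condition 2 and with normal errors of unknown variance.

The construction behind Theorem 1 is visible when $n=v=3$. Take a complex vector $\gamma$, depending only on $\boldsymbol\xi_1$, with $\gamma'\boldsymbol\xi_1=0$. Consider

$$\sum_{i=1}^3\frac{\gamma_i\xi_{i2}}{\gamma'\boldsymbol\xi_2}\cdot\frac{\gamma'\boldsymbol y}{\sum_{l\ne i}\gamma_l\xi_{l3}} .$$

In the $i$th term, the coefficient of $\theta_2$ is $\xi_{i2}$ times a factor that involves neither $\xi_{i2}$ nor $\xi_{i3}$. It therefore has mean zero. The coefficient of $\theta_3$ is the first fraction plus a multiple of $\xi_{i3}$ that also has mean zero. The first fractions add to one, so the sum estimates $\theta_3$. We take $\gamma$ complex because $1/|z|$ is locally integrable in the plane and is not on the line.

#### 2.2.1 The General Unbiased Estimates

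An ancestral set can be moved to the front of the numbering without changing any parent set. After such a renumbering, Condition 1 still gives

$$E(\xi_{ij}\mid x_{i1},\dots,x_{i,j-1})=0\quad\text{for all }j. \tag{3}$$

Let $\hat b(A)$ be the least squares fit of $\boldsymbol y$ on the columns in $A$, padded with zeros, with $\hat b(\emptyset)=0$.

**Proposition 1** *Under Condition 1, if $A$ is ancestral and $n\ge|A|+1$, then $E\hat b(A)=\sum_{j\in A}\theta_jw_j$. The variance is finite if $n\ge|A|+2$.*

*Proof.* Each row of $(\mathbf x_A'\mathbf x_A)^{-1}\mathbf x_A'$ has length equal to the reciprocal distance from one column to the span of the others. For standard normal entries, this distance has the $\chi_{n-|A|+1}$ law. The moment statements follow from Condition 1(b), since polynomial factors can be absorbed by decreasing $c$. By (2) and (3), $E(\boldsymbol y\mid\mathbf x_A)=\mathbf x\sum_{j\in A}\theta_jw_j$, and the last sum is supported on $A$. This gives the mean. ∎

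For $n\ge h+1$, the estimator

$$\sum_k\{\hat b(A_k)-\hat b(A_k\setminus\{k\})\}$$

does not use $r$ and has mean $\sum_k\theta_kw_k=\beta$. This proves the existence part of Theorem 2.

Now let $r$ be known. By (2), it suffices to estimate each $\theta_k$. Renumber so that $A_k=\{1,\dots,k\}$, which makes $k\le h$. Take $\rho\in\{2,3\}$ and put $b=n-\rho$. If $k\le b$, the $k$th coordinate of $\hat b(A_k)$ is unbiased for $\theta_k$ and has finite variance.

Suppose that $k>b$. Let $Q$ be an $n\times\rho$ matrix, chosen measurably from the first $b$ columns, whose columns are an orthonormal basis of the orthogonal complement of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_b$. Let $\gamma$ be a fixed complex combination of the columns of $Q$. For a sequence of distinct rows $i_{b+1},\dots,i_{k-1}$, put

$$U_j=\{1,\dots,n\}\setminus\{i_{b+1},\dots,i_{j-1}\},\qquad \eta_j=\sum_{i\in U_j}\gamma_i\xi_{ij}\qquad(b<j\le k).$$

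Summing over all such sequences, define

$$\hat\theta_k(\gamma)=\sum W\,\frac{\gamma'\boldsymbol y}{\eta_k},\qquad W=\prod_{j=b+1}^{k-1}\frac{\gamma_{i_j}\xi_{i_jj}}{\eta_j}. \tag{4}$$

The weights $W$ are a complex-valued analogue of the successive choice probabilities of Plackett (1975). Summing over $i_{k-1}$, then over $i_{k-2}$, and so on, gives $\sum W=1$.

**Proposition 2** *Assume Condition 1, with $r$ known and $0\le b<k$.*

*(a) If $\rho=2$ and $k\le2n-3$, then $\operatorname{Re}\hat\theta_k\big(Q(1,\sqrt{-1})'\big)$ is unbiased for $\theta_k$.*

*(b) If $\rho=3$ and $k\le2n-6$, then $\operatorname{Re}\int_0^1\hat\theta_k\big(Q(1,\sqrt{-1},t)'\big)\,dt$ is unbiased for $\theta_k$ and has finite variance.*

*Proof.* We compute the mean here and verify integrability in Section 2.2.2. Fix a sequence and put $\psi=W/\eta_k$. Substitute (2) into $\psi\gamma'\boldsymbol y$. The columns $j\le b$ vanish, the error term has mean zero, and the columns $j>k$ have mean zero by (3).

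For $b<j\le k$, write

$$\psi\,\gamma'\boldsymbol\xi_j=\psi\eta_j+\sum_{b<l<j}\psi\,\gamma_{i_l}\xi_{i_lj}.$$

The factor $\psi\gamma_{i_l}$ involves row $i_l$ only through its first $l$ entries. Each term of the last sum therefore has mean zero by (3).

If $j<k$, then $\psi\eta_j$ is $\xi_{i_jj}$ times a factor that involves row $i_j$ only through its first $j-1$ entries. Indeed, $\eta_j$ has cancelled, and $i_j$ belongs to no later $U_l$. So this term also has mean zero.

For $j=k$ we have $\psi\eta_k=W$. Summing over the sequences gives $E\hat\theta_k(\gamma)=\theta_kE\sum W=\theta_k$. ∎

The estimator $\sum_k\hat\theta_kw_k$ now gives both existence statements in Theorem 1.

#### 2.2.2 Moments of the Estimates

Every term above is bounded by $C(1+|\mathbf x|)^{n+1}(1+|\epsilon|)\Psi$, where $\Psi=\prod_{j=b+1}^k|\eta_j|^{-1}$. By Condition 1(b) and rescaling, we may take the innovations to be independent standard normal. It then suffices to prove $E\Psi<\infty$ in case (a), and $E(\int_0^1\Psi_t\,dt)^2<\infty$ in case (b).

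Let $Q_U$ consist of the rows of $Q$ in $U$, and put $D_j=\det(Q_{U_j}'Q_{U_j})$. The sets $U_j$ are nested, with sizes $n,n-1,\dots,m$, where $m=2n-\rho+1-k$. Thus $m\ge2$ in case (a) and $m\ge4$ in case (b).

The span of $Q$ is uniformly distributed. We may therefore represent it as the span of an $n\times\rho$ standard normal matrix $Z$, so that $D_j=\det(Z_{U_j}'Z_{U_j})/\det(Z'Z)$. Let $B_l$ be the ratio of the Gram determinants of $Z$ on the sets of sizes $l$ and $l+1$. This is Wilks' statistic, with law $\mathrm{Beta}((l-\rho+1)/2,\rho/2)$ (Anderson, 2003, Section 8.4). By Basu's theorem it is independent of the larger Gram matrix, and it does not involve the remaining rows. The $B_l$ are consequently independent, and

$$\prod_jD_j=\prod_{l=m}^{n-1}B_l^{\,l-m+1}.$$

It follows that

$$E\prod_jD_j^{-1/4}<\infty\ \text{ in case (a)},\qquad E\prod_jD_j^{-1/2}<\infty\ \text{ in case (b)}. \tag{5}$$

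Given $Q$, the vectors $Q_{U_j}'\boldsymbol\xi_{j,U_j}$ are independent and normal, with covariances $Q_{U_j}'Q_{U_j}\preceq I$.

In case (a), diagonalizing the covariance gives $|\eta_j|^2\ge2D_j^{1/2}|z_1z_2|$, with $z_1,z_2$ independent standard normal. Hence $E(|\eta_j|^{-1}\mid Q)\le CD_j^{-1/4}$, and (5) applies.

In case (b), $\eta_j(t)=z_1+tz_3+\sqrt{-1}\,z_2$, where $z$ has conditional density at most $CD_j^{-1/2}e^{-|z|^2/2}$. With $\zeta=1/(2n)$,

$$|\eta_j(t)|\ge|z_1+tz_3|^{(1+\zeta)/2}|z_2|^{(1-\zeta)/2}.$$

By scaling,

$$\int\big|(z_1+tz_3)(z_1+\tilde tz_3)\big|^{-(1+\zeta)/2}dz_1=C\,|(t-\tilde t)z_3|^{-\zeta}.$$

Therefore $E(|\eta_j(t)\eta_j(\tilde t)|^{-1}\mid Q)\le CD_j^{-1/2}|t-\tilde t|^{-\zeta}$. There are at most $n$ factors, so (5) gives $E\Psi_t\Psi_{\tilde t}\le C|t-\tilde t|^{-1/2}$. This is integrable over $[0,1]^2$, which completes the proof of Proposition 2.

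### 2.3 Lower Bounds

Suppose that an estimator is unbiased over the designs in $\mathcal P_r$, or in $\mathcal P$, that satisfy Condition 2, for normal errors of every variance.

Choose $k$ with $|A_k|=h$. Give the covariates outside $A_k$ independent standard normal innovations and zero entries of $\beta$. If $r$ is unknown, set their coefficients $r_{jl}$ to zero. Their conditional law given the covariates in $A_k$ is then known, so they can be averaged out of the estimator.

We may thus assume that $v=h$ and $j-1\in\mathrm{pa}(j)$ for $j\ge2$. If $r$ is unknown, we further restrict to $s_j(u)=r_ju_{j-1}$, with $r_2,\dots,r_h$ unknown. Averaging over permutations of the observations gives a symmetric unbiased estimator $\delta(\mathbf x,\boldsymbol y)$ of $\beta_h$.

#### 2.3.1 Signed Designs

Fix $r$ and write $\phi_j=\phi(u_j-s_j(u))$. A *signed transition* is a measurable function $p_j(u_j\mid u_{\mathrm{pa}(j)})$ with

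$$|p_j|\le C\phi_j,\qquad\int p_j\,du_j=1,\qquad\int u_jp_j\,du_j=s_j(u).$$

A *signed design* is a product $\prod_jp_j$ of signed transitions.

The next lemma uses polarization, as in Halmos (1946). It also uses the familiar device of storing a label in the fine digits of a continuous variable; see, for example, Beiglböck and Lacker (2018).

**Lemma 1** *Let $f(\mathbf x)$ be symmetric in the rows and have mean zero under every design in $\mathcal P_r$ satisfying Condition 2. If $\mu_1,\dots,\mu_n$ are linear combinations of signed designs, then*

$$\int f(\mathbf x)\prod_i\mu_i(x_{i1},\dots,x_{ih})\,d\mathbf x=0.$$

*Proof.* Write $I(\mu)$ for the integral with all $\mu_i=\mu$. For a signed design $\prod_jp_j$, the expression $I\big(\prod_j\{\phi_j+t(p_j-\phi_j)\}\big)$ is a polynomial in $t$. It vanishes for small $t$, where Condition 2 holds, and hence also at $t=1$.

Now let $\mu=\sum_{\nu=1}^Mc_\nu\mu^\nu$, where $\mu^\nu=\prod_jp_j^\nu$ and $\sum c_\nu=1$. For an integer $N$, put $E_\nu=\{z:\lfloor Nz\rfloor\equiv\nu\bmod M\}$. As $N\to\infty$, $M1_{E_\nu}\to1$ in the weak-* topology of $L^\infty$. Define

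$$\tilde p_1=\sum_\nu c_\nu M1_{E_\nu}(u_1)p_1^\nu+R_1,\qquad \tilde p_j=M1_{E_\nu}(u_j)p_j^\nu+R_j\quad\text{when }u_{j-1}\in E_\nu .$$

Here $R_j=\{H_j+K_j\operatorname{sgn}(u_j-s_j)\}\phi_j$, where the functions $H_j,K_j$ of $u_{\mathrm{pa}(j)}$ are chosen to restore the mass and the mean. They are uniformly bounded and tend to zero pointwise. Thus $\tilde\mu=\prod_j\tilde p_j$ is a signed design, and

$$\tilde\mu=\sum_\nu c_\nu\mu^\nu\prod_jM1_{E_\nu}(u_j)+R,$$

where $|R|\le C\prod_j\phi_j$ and $R\to0$ pointwise.

The function $f$ is integrable under the Gaussian design $\prod_j\phi_j$. Weak-* convergence and dominated convergence therefore give $0=I(\tilde\mu)\to I(\mu)$. By homogeneity and continuity in $(c_\nu)$, $I$ vanishes on all linear combinations. Polarization and the symmetry of $f$ finish the proof. ∎

#### 2.3.2 Tests

A bounded function $\kappa$ of bounded support is *neutral of order $m$* if $\int z^e\kappa(z)\,dz=0$ for $0\le e<m$. A *kernel of order $m$* is a finite sum $q(z\mid s)=\sum_es^eq_e(z)$, with each $q_e$ bounded and of bounded support, such that

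$$\int z^eq(z\mid s)\,dz=s^e\qquad(0\le e<m).$$

Such kernels exist: take the $q_e$ dual to $1,z,\dots,z^{m-1}$ in $L^2[0,1]$.

A *test* $T$ of order $m\ge2$ consists of

- a level $l_i\in\{0,\dots,h\}$ for each row $i$;
- a neutral function $\kappa_i$ of order $m$ for each row with $l_i\ge1$;
- a kernel $q_{ij}$ of order $m$ for each $j>l_i$.

The entries $x_{ij}$ with $j<l_i$ are *free*. For locally integrable $f$, define

$$Tf=\int f(\mathbf x)\prod_{i:\,l_i\ge1}\kappa_i(x_{il_i})\prod_{i}\prod_{j>l_i}q_{ij}(x_{ij}\mid s_{ij}),$$

where the integral is over the entries that are not free. This is a function of the free entries, and identities between such functions are meant almost everywhere. When $r$ is unknown, $Tf$ is also a polynomial in $r_2,\dots,r_h$. A test of order $m+1$ is also of order $m$. Put $F_j(T)=\{i:l_i\ge j\}$.

**Lemma 2** *There is a locally integrable function $a(\mathbf x)\in\mathbb R^n$ such that, for every test $T$ and every $j$,*

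$$\sum_iT(\xi_{ij}a_i)=\begin{cases}1&\text{if }j=h\text{ and all levels are }0,\\0&\text{otherwise.}\end{cases}\tag{6}$$

*When $r$ is unknown, $a$ does not depend on $r$, and (6) is an identity of polynomials.*

*Proof.* Put $a(\mathbf x)=\int\delta(\mathbf x,\boldsymbol y)\,\boldsymbol y\,\phi(\boldsymbol y)\,d\boldsymbol y$. It is locally integrable, because $\delta$ is integrable under a Gaussian design with $\beta=0$ and error variance 4.

Multiply the weight in the definition of $T$ by a bounded function of bounded support in each free entry. A row of level $l\ge1$ then contributes

$$\mu(u)=g_1(u_1)\cdots g_{l-1}(u_{l-1})\,\kappa(u_l)\prod_{j>l}q_j(u_j\mid s_j).$$

We claim that $\mu$ is a linear combination of signed designs. Take a cube containing the supports of these factors, and let $L$ bound every $|s_j|$ on it. For $j<l$, choose $\chi_j$ neutral of order 2 and equal to 1 on the support of $g_j$. Put $\chi_l=\kappa$ and $g_0=1$. For $j\le l$, use the signed transition

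$$\phi_j+t_j\,1(|s_j|\le L)\,g_{j-1}(u_{j-1})\chi_j(u_j).$$

For $j>l$, use $q_j(u_j\mid s_j)$ if $|s_j|\le L$, and $\phi_j$ otherwise. The coefficient of $t_1\cdots t_l$ in the product is $\mu$, which proves the claim. A row of level 0 contributes a signed design, by the same truncation.

Apply Lemma 1 to $\int\delta(\mathbf x,\boldsymbol y)\phi(\boldsymbol y-\mathbf x\beta)\,d\boldsymbol y-\beta_h$, and differentiate at $\beta=0$. The $\mu_i$ have bounded support, so the derivative of the integrand is dominated by a multiple of $|\delta|e^{-|\boldsymbol y|^2/8}$ on a bounded set of $\mathbf x$. We obtain

$$\int\mathbf x'a\prod_i\mu_i=e_h\prod_i\int\mu_i .$$

The mass of $\mu_i$ is 1 at level 0 and is 0 otherwise. Multiplying by $w_j'$ and varying the functions of the free entries gives (6). ∎

**Lemma 3** *Let $T$ be a test of order $m$ with $l_i<k$. Let $\Lambda$ be the identity or, for unknown $r$, the extraction of a coefficient in $r_{k+1},\dots,r_h$. Suppose that $\Lambda T^*f=0$ for every test $T^*$ of order $m$ that has the levels of $T$, except that row $i$ has level $k$. Then*

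*(a) $\Lambda Tf$ is unchanged if $q_{ik}$ is replaced by another kernel of order $m$;*

*(b) $\Lambda T(\xi_{ik}f)=0$ if $T$ is of order $m+1$.*

*Proof.* The difference of two kernels of order $m$ is a finite sum $\sum_es^e\kappa_e(z)$, with each $\kappa_e$ neutral of order $m$. The same is true of $(z-s)q(z\mid s)$ when $q$ has order $m+1$. So the change in (a) and the quantity in (b), before $\Lambda$ is applied, are finite sums of integrals of functions $T^*f$. The weights are $s_{ik}^e$ times the factors of row $i$ before column $k$. They do not involve $r_{k+1},\dots,r_h$, so $\Lambda$ passes through them. ∎

#### 2.3.3 Nested Sets of Rows

An expression is *eventually zero* on a class of tests if it vanishes for all tests of sufficiently high order in that class. Write $a_F=(a_i)_{i\in F}$.

Working downwards in $k$, we choose sets $\emptyset=F_{h+1}\subseteq F_h\subseteq F_{h-1}\subseteq\cdots$ and operators $\Lambda_k$, starting with $\Lambda_{h+1}$ equal to the identity. A test is *$k$-adapted* if $F_j(T)=F_j$ for all $j\ge k$. On $k$-adapted tests we shall have:

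- **(I)** $\Lambda_kTa_{F_k}$ is not eventually zero;
- **(II)** $\sum_{i\in F_k}\Lambda_{k+1}T(\xi_{ik}a_i)$ is eventually zero.

At step $k$, call $F\supseteq F_{k+1}$ *active* if $\Lambda_{k+1}Ta_F$ is not eventually zero on the $(k+1)$-adapted tests with $F_k(T)=F$. Active sets are non-empty.

There is at least one active set. For $k<h$, this follows from (I) at step $k+1$, since there are finitely many $F$. For $k=h$, suppose that no singleton is active. Lemma 3(b) then gives $T(\xi_{ih}a_i)=0$ for every $i$, when $T$ has high order and all its levels are 0. This contradicts (6).

Let $F_k$ be an active set of largest size. For $i\notin F_k$, the set $F_k\cup\{i\}$ is not active. Lemma 3(b) removes the terms with $i\notin F_k$ from (6), which proves (II).

If $r$ is known, let $\Lambda_k$ be the identity and continue down to $k=1$. Property (I) holds because $F_k$ is active. For unknown $r$, the operator $\Lambda_k$ is defined in the next subsection.

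Both cases use the following observation.

**Rank fact.** Suppose that $t$ vectors have nested supports, that the $e$th support has at least $e$ elements, and that the entries on the supports are distinct variables. Then the vectors are linearly independent almost everywhere. Indeed, one can choose distinct positions, one from each support, and the corresponding minor is a non-zero polynomial.

#### 2.3.4 Unknown Coefficients

Let $2\le k\le h$. In a $k$-adapted test, $r_k$ occurs only in the kernels $q_{ik}$ with $i\notin F_k$. No set $F_k\cup\{i\}$ is active. By Lemma 3(a), for tests of high order these kernels can be replaced, one at a time, by a single fixed kernel without changing $\Lambda_{k+1}Ta_{F_k}$. The degree of this expression in $r_k$ is therefore bounded uniformly over such tests.

Let $d_k$ be the largest exponent whose coefficient is not eventually zero. Let $\Lambda_k$ be $\Lambda_{k+1}$ followed by extraction of the coefficient of $r_k^{d_k}$. Then (I) holds.

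For $i\in F_k$, the entry $x_{i,k-1}$ is free, so

$$T(\xi_{ik}a_i)=T(x_{ik}a_i)-r_kx_{i,k-1}Ta_i .$$

If $l_i>k$, the first term is $x_{ik}Ta_i$. If $l_i=k$, it is $\tilde Ta_i$, where $\tilde T$ has $z\kappa_i(z)$ in place of $\kappa_i(z)$ and has order one less. In both cases, after $\Lambda_{k+1}$ is applied, its coefficient of $r_k^{d_k+1}$ is eventually zero. Taking that coefficient in (II) shows that

$$\sum_{i\in F_k}x_{i,k-1}\,\Lambda_kTa_i\quad\text{is eventually zero on }k\text{-adapted tests.}\tag{7}$$

The relations (7) from earlier steps persist when further coefficients are extracted. Choose a $k$-adapted test of high order with $\Lambda_kTa_{F_k}\ne0$, and take a non-zero coefficient in the remaining variables $r_2,\dots,r_{k-1}$. On a set of positive measure, this is a non-zero vector in $\mathbb R^{F_k}$ orthogonal to the $h-k+1$ vectors

$$\big(x_{i,j-1}1(i\in F_j)\big)_i,\qquad j=h,\dots,k .$$

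We deduce by downward induction that $|F_k|\ge h-k+2$. The bounds for $j>k$, together with $F_k\supseteq F_{k+1}$ and $F_h\neq\emptyset$, give the hypothesis of the rank fact. The vectors are thus independent, and a non-zero orthogonal vector requires one more dimension.

At $k=2$ we obtain $n\ge h$. The case $h=1$ is trivial, so Theorem 2 is proved. ∎

#### 2.3.5 Known Coefficients

Call a column $j$ *flat* if $F_j=F_{j+1}$, and *rising* otherwise. We bound the two numbers separately.

*Flat columns.* If $j$ is flat, then for $i\in F_j$ the innovation $\xi_{ij}$ depends only on free entries. Relation (II) says that $Ta$ is orthogonal to

$$c_j=\big(\xi_{ij}1(i\in F_j)\big)_i .$$

The free entries and their innovations are related by an invertible linear map, so the rank fact applies to these vectors. The induction of Section 2.3.4, using (I), gives

$$|F_j|\ge e+1\quad\text{if $j$ is the $e$th flat column, counting down from }h. \tag{8}$$

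There are therefore at most $|F_1|-1$ flat columns.

The remaining steps use integrability through the following lemma.

**Lemma 4** *Let $f$ be locally integrable on $\mathbb R$, let $c\in\mathbb R$ and let $m\ge2$. Suppose that $\int\kappa(z)(z-c)f(z)\,dz=0$ for all neutral $\kappa$ of order $m$. Then $f$ agrees almost everywhere with a polynomial of degree at most $m-2$.*

*Proof.* Take $\kappa$ to be the $m$th derivative of a smooth function of compact support. It follows that $(z-c)f$ is a polynomial of degree less than $m$. Local integrability of $f$ forces this polynomial to vanish at $c$. ∎

A fixed countable family of such $\kappa$ suffices. The lemma can thus be applied for almost all values of any additional variables.

*Rising columns.* We first show that $|F_h|\ge2$. Suppose that no pair is active at step $h$. Take a test $T$ of high order $m$ with all levels 0, and fix a row $i$. Let $f$ be $a_i$ integrated against the kernels of the other rows.

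Form $T^*$ by giving row $i$ level $h$ and an arbitrary neutral function of order $m$. Lemma 3(b) and (6) give $T^*(\xi_{ih}a_i)=0$. By Lemma 4, $f$ is a polynomial of degree at most $m-2$ in $x_{ih}$. The kernel $q_{ih}$ therefore evaluates $(x_{ih}-s_{ih})f$ at $x_{ih}=s_{ih}$, where it vanishes. So $T(\xi_{ih}a_i)=0$ for every $i$, contradicting (6).

Column $h$ thus adds at least two rows, and every other rising column adds at least one. There are at most $|F_1|-1$ rising columns, and hence

$$h\le2(|F_1|-1)\le2n-2 .$$

*Excluding equality.* Suppose that $h=2n-2\ge3$. Then $n\ge3$, the set $F_1$ contains all rows, and there are $n-1$ columns of each kind. Some column $j<h$ must have $F_j=F_{j+1}\cup\{i_0\}$ for a single row $i_0$.

By (8) and the rank fact, the $n-1$ vectors of the flat columns remain independent after coordinate $i_0$ is deleted. So every 1-adapted test of high order satisfies

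$$Ta_i=\lambda_i\,Ta_{i_0}\quad\text{for all }i. \tag{9}$$

Here the $\lambda_i$ are rational functions of the free entries. They do not depend on the test, because all 1-adapted tests have the same levels.

Fix such a test, of order $m$. Let $f(z)$ be $a_{i_0}$ integrated against all factors of the test except $\kappa_{i_0}$, with $x_{i_0j}=z$ held fixed. Substituting (9) into (II) for column $j$ gives

$$\int\kappa_{i_0}(z)(z-c)f(z)\,dz=0,\qquad c=s_{i_0j}-\sum_{i\in F_{j+1}}\lambda_i\xi_{ij}.$$

The quantity $c$ depends only on free entries, and $\kappa_{i_0}$ may be any neutral function of order $m$. By Lemma 4, $f$ is a polynomial of degree less than $m$, so $Ta_{i_0}=0$. Then (9) gives $Ta=0$ for all 1-adapted tests of high order, contradicting (I).

We conclude that $h\le2n-3$, which completes the proof of Theorem 1. ∎

## 3. Results

### 3.1 Sample Sizes for Particular Graphs

For Gaussian designs, every conditional mean is linear. The GLSE is then unbiased once $n$ exceeds the largest clique size, by the clique and separator formula for $\Sigma^{-1}$ (Lauritzen, 1996). Table 1 compares this with Theorems 1 and 2.

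Table 1. Sample sizes for unbiased estimation, for $v\ge3$ and $t\ge3$. The Gaussian column gives a sufficient size. The last two columns give the smallest size under Condition 1.

| Graph and numbering | Gaussian | $r$ known | $r$ unknown |
|---|---|---|---|
| Path, numbered from one end | $3$ | $\lceil(v+3)/2\rceil$ | $v$ or $v+1$ |
| Band of width $w<v$, in natural order | $w+2$ | $\lceil(v+3)/2\rceil$ | $v$ or $v+1$ |
| Complete graph | $v+1$ | $\lceil(v+3)/2\rceil$ | $v$ or $v+1$ |
| Complete binary tree, $v=2^t-1$, numbered from the root | $3$ | $\lceil(t+3)/2\rceil$ | $t$ or $t+1$ |

With $r$ known, a path needs exactly as many observations as a complete graph. Taking $r=0$ shows that $n\ge3$ observations can handle $2n-3$ martingale difference covariates satisfying Condition 1(b), and no more.

### 3.2 Consequence for the GLSE

**Corollary 1** *Let the graph be a path on $v\ge5$ vertices, and let $3\le n\le v-2$. No estimator is unbiased for all designs that satisfy Conditions 3 and 4 of Aldahmani and Dai (2015). In particular, their Proposition 1 is false as stated.*

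*Proof.* The cliques are $\{k,k+1\}$, so their Condition 3 reads $n\ge3$. Their Condition 4(a) regresses $X_1$ on $X_2$, and $X_{k+1}$ on $X_k$ for $k\ge2$. This corresponds to the perfect numbering $2,1,3,\dots,v$, whose height is $v-1$.

Every design in $\mathcal P$ for this numbering satisfies their Condition 4(a), with residuals of conditional mean zero. Their Condition 4(b) requires the residuals on the two sides of each separator to be conditionally independent given that separator. This follows from the Markov property. Theorem 2 now applies. ∎

**Remark 1** Their Theorem 1, for two cliques, assumes linear regressions in both directions from the separator. Along a longer path, their Condition 4 supplies only the forward regressions. The backward ones are linear for Gaussian designs, but need not be linear under Condition 1, even when Condition 2 holds with arbitrarily small $\alpha$.

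## 4. Discussion

Under Condition 1, the height of the numbered graph determines the sample size for unbiased regression to within one observation. Knowing the coefficients of the conditional means halves that size, up to an additive constant. The lower bound explains the factor: each observation can account for one flat column and one rising column. Estimator (4) uses both possibilities, through the projection defining $\gamma$ and through the weights $W$.

Several questions remain open. We have not decided between $h$ and $h+1$ when $r$ is unknown. For known $r$ and $h\ge3$, the smallest sample size allowing finite variance is located only between $(h+3)/2$ and $\lceil h/2\rceil+3$. Estimator (4) establishes existence, but it has factorially many terms and we give no useful bound on its variance. It would also be of interest to find the threshold when only some coefficients are known, or when the parent sets are not complete.
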